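\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{The Key Length for Protecting Polynomial Inferences\\ on Regularly Spaced Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor whose reading is uniform on $m$ regularly spaced values can use one key bit to keep an eavesdropper's mean square error at its maximum. The same scheme gives away the squared deviation of the reading from its mean. We ask how much key a deterministic encoder of block length one needs to protect every polynomial of degree at most $d$. We show that the key length stays bounded as $m$ grows. For all sufficiently large $d$, its limit superior is exactly $\lceil\log_2\lcm(1,\ldots,d+1)\rceil$, or about $1.44$ bits per degree. The proof rests on a Prouhet-type theorem with parts of bounded size. For $d\ge3$, $s\ge Cd^22^d$ with $C$ an absolute constant, and every sufficiently large multiple $m$ of $s$, the integers $0,\ldots,m-1$ split into sets of size $s$ with equal power sums up to degree $d$ if and only if $\gcd(m,\lcm(1,\ldots,d+1))$ divides $s$.
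\end{abstract}

\section{Introduction}
Control systems often act on nonlinear functions of their measurements, such as a power, a sample variance or a quadratic cost. An eavesdropper who wants to anticipate these actions needs to estimate those functions. Tsai, Agarwal, Fragouli and Diggavi~\cite{tsai} proposed to call a function perfectly secured when the transmissions do not reduce her mean square error for it. They showed that one key bit secures a reading that is uniform on a regularly spaced alphabet, however large the alphabet is.

This protection does not pass to nonlinear functions. Let $X$ be uniform on $\{0,\ldots,7\}$. The one-bit scheme reveals the pair $\{X,7-X\}$. The eavesdropper's estimate of $X$ remains $3.5$, but she learns $(X-3.5)^2$ exactly. With two bits, the sensor can instead reveal only which of
\[
\{0,3,5,6\},\qquad\{1,2,4,7\}
\]
contains $X$. Both sets have sum $14$ and sum of squares $70$, so every quadratic function of $X$ is now secured. The classical generalizations of this example use sets that grow with the alphabet, and so they need a longer key for a finer quantizer.

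In this paper we ask whether that growth is necessary. We work in the model of~\cite{tsai}, with deterministic encoders, and take each source to be uniform on $m$ regularly spaced values. Write $L_d=\lcm(1,\ldots,d+1)$. We prove the following.\\
$\bullet$ A key whose length depends only on $d$ secures all polynomials of degree at most $d$. For all sufficiently large $d$, the worst case over large $m$ is exactly $\lceil\log L_d\rceil$ bits.\\
$\bullet$ For $d\ge3$ and large $m$, the alphabet can be split into bins of any fixed size $s\ge Cd^22^d$ dividing $m$, all with the same first $d$ moments, if and only if one divisibility condition holds.\\
$\bullet$ For independent sources, the same keys secure every polynomial of degree at most $d$ in each variable. Apart from finitely many offsets of each alphabet, they are needed even for the single function $\sum_iX_i^d$.

Section~\ref{sec:setup} gives the model and Section~\ref{sec:main} states the theorems. Sections~\ref{sec:single} and~\ref{sec:multi} contain the proofs.

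\subsection{Related Work}
Yamamoto~\cite{yamamoto} and Schieler and Cuff~\cite{schieler} measured secrecy by distortion for long blocks. For block length one and a uniformly distributed function value, Tsai et al.~\cite{tsai} bounded the lost distortion by a quantity that decays exponentially in the key length, and obtained zero loss for regularly spaced function values. They also reduced sums of products to their single-source factors. For a polynomial, that reduction calls for one encoder that secures several powers of a reading at once, which is what we construct. Agarwal et al.~\cite{agarwal} extended the one-bit scheme to point-symmetric distributions and studied the distortion for the worst transmitted symbol. Li and El Gamal~\cite{li} showed that a key of length independent of $m$ hides all functions approximately. We require zero loss.

Splitting consecutive integers into sets with equal power sums is Prouhet's problem; see~\cite{bolker}. Prouhet split $j^{d+1}$ integers into $j$ sets, and Choudhry~\cite{choudhry} did so for $2j^d$ integers. Pollack and Trevi\~no~\cite{pollack} studied a single power and a fixed number of sets. When $m$ is a power of two, the cosets of a linear orthogonal array of strength $d$ on the binary digits give sets of size $(\log m)^{O(d)}$; see~\cite{inagaki} for recent constructions from such arrays. For $d\ge2$ the sets in all these constructions grow with $m$. We know of no earlier partition theorem with sets of bounded size for any $d\ge2$.

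Finding one set with prescribed power sums is the Hilbert--Kamke problem. Arkhipov~\cite{arkhipov} showed that it takes about $2^d$ summands, for $2$-adic reasons. The second part of Lemma~\ref{lem:div} and the solvability step of Lemma~\ref{lem:res} are versions of that phenomenon, proved here in the form we need. The first part of Lemma~\ref{lem:div} is a known property of binomial coefficients~\cite{joris}. To pass from one set to a partition we use the absorption method of R\"odl, Ruci\'nski and Szemer\'edi~\cite{rrs}, with shrinking layers as in the iterative absorption of Glock, K\"uhn, Lo and Osthus~\cite{gklo}.

\section{Setup}\label{sec:setup}
There are $n$ independent sources. Source $i$ observes $X_i=y_i+\delta_iU_i$, where $\delta_i\ne0$ and $U_i$ is uniform on $\{0,\ldots,m_i-1\}$. It shares a uniform key $K_i$ of $k_i$ bits with the receiver. The keys are independent of each other and of the readings. The source sends $\tau_i=g_i(X_i,K_i)$ for a deterministic function $g_i$. The receiver must compute $f(X_1,\ldots,X_n)$ without error.

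Eve knows the encoders and sees $\tau=(\tau_1,\ldots,\tau_n)$. Her distortion is $D_{ach}=\E[\var(f\mid\tau)]$, and without $\tau$ it would be $D_{max}=\var(f)$. We call $f$ \emph{secured} if $D_{ach}=D_{max}$. By the law of total variance, this is equivalent to
\[
\E[f\mid\tau]=\E[f]\quad\text{for every $\tau$ that can occur.}
\]

For one source with $m$ values, let $k(m,d)$ be the least key length of an encoder that lets the receiver recover $X$ and secures all polynomials in $X$ of degree at most $d$. These are also the polynomials of degree at most $d$ in $U$, so $k(m,d)$ does not depend on $y$ or $\delta$. We study two questions.\\
$\bullet$ Does $k(m,d)$ stay bounded as $m$ grows, and how large can it be?\\
$\bullet$ What keys do several sources need for a polynomial of all their readings?

Key lengths use logarithms to base two.

\section{Main Results}\label{sec:main}
The first two theorems concern one source, and the third concerns several. Throughout, $G=\gcd(m,L_d)$.

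\begin{thm}\label{thm:key}
There is an absolute constant $C_0$ such that, for every $d\ge3$ and all $m\ge m_0(d)$,
\begin{equation}\label{eq:main}
\lceil\log G\rceil\ \le\ k(m,d)\ \le\ \big\lceil\log\max\{G,\ C_0d^22^d\}\big\rceil .
\end{equation}
If also $m\equiv1\pmod{2^{d+1}}$, then $k(m,d)\ge d$. For all sufficiently large $d$,
\begin{equation}\label{eq:exact}
\limsup_{m\to\infty}k(m,d)=\lceil\log\lcm(1,\ldots,d+1)\rceil ,
\end{equation}
and this value is attained at every sufficiently large multiple of $L_d$.
\end{thm}

Since $k(m,d)$ is nondecreasing in $d$, it is bounded in $m$ for every $d$. By the prime number theorem, the value in~\eqref{eq:exact} is $(\log e+o(1))d$. At $d=1$ the same expression gives the single bit of~\cite{tsai}. The bounds in~\eqref{eq:main} agree whenever $G\ge C_0d^22^d$. The factor $2^d$ cannot be replaced by a smaller exponential, because large $m\equiv1\pmod{2^{d+1}L_d}$ have $G=1$ and $k(m,d)=d+O(\log d)$.

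Let $I=\{0,\ldots,m-1\}$. Call a multiset $Y$ of elements of $I$ \emph{balanced} if
\[
\sum_{x\in Y}x^j=\frac{|Y|}{m}\sum_{x\in I}x^j,\qquad 1\le j\le d .
\]
Our encoder reveals a balanced bin containing $U$, and uses the key to hide the position of $U$ within it. The next theorem supplies the bins.

\begin{thm}\label{thm:part}
There is an absolute constant $C$ with the following property. Let $d\ge3$, $s\ge Cd^22^d$ and $m\ge m_0(d,s)$. If $G\mid s$, then $I$ can be partitioned into balanced sets, one of size $s+(m\bmod s)$ and all others of size $s$. In particular, for such $d,s,m$ with $s\mid m$, a partition of $I$ into sets of size $s$ with equal power sums up to degree $d$ exists if and only if $G\mid s$.
\end{thm}

Algorithm~\ref{alg} outlines the construction. The parameter $t=O(d^22^d)$ is fixed in Section~\ref{sec:single}. We make no claim about running time.

\begin{algorithm}
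\caption{}\label{alg}
\begin{algorithmic}[1]
\State Split $I$ at random into layers $V_0,\ldots,V_\ell$ of geometrically decreasing size and a small reserve $Z$.
\State Set aside an absorber $A\subseteq V_0$ and a balanced subset of $V_0$ of size $s+(m\bmod s)$.
\For{$i=0,\ldots,\ell-1$}
\State Arrange the uncovered symbols of $V_0\cup\cdots\cup V_i$ in nearly balanced groups of size $s-t$.
\State Complete most groups to balanced bins, using $t$ symbols of $V_{i+1}$ for each.
\EndFor
\State Group the remaining symbols of the layers and complete all these groups from $Z$.
\State Split the union of $A$ and the unused part of $Z$ into balanced bins.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:multi}
If $k_i\ge k(m_i,d)$ for all $i$, then one choice of encoders lets the receiver compute, and secures, every polynomial $f$ of degree at most $d$ in each variable. If the degree in each variable is at most $d/2$, then also $\var(f\mid\tau)=D_{max}$ for every $\tau$.

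Conversely, there are finite sets $\mathcal E(m,d)\subset\R$ such that, if $y_i/\delta_i\notin\mathcal E(m_i,d)$ for all $i$, then computing and securing $f=\sum_iX_i^d$ requires $k_i\ge k(m_i,d)$ for all $i$.
\end{thm}

For example, take $d=4$ and let $f$ be the sample variance of the readings. An absolute constant number of key bits per source then leaves Eve with the full distortion $D_{max}$ after every possible transmission. The constant depends on neither the number of sources nor their resolutions.

\section{Proofs for Single Source}\label{sec:single}
We may take $X=U$. Fix $d\ge3$ and put $v(x)=(x,x^2,\ldots,x^d)$. Let $\Lambda\subseteq\Z^d$ be the lattice generated by the vectors $v(x)$, $x\in\Z$, and let $\iota$ be its index. A triangular linear map sends $v(x)$ to $\big(\binom x1,\ldots,\binom xd\big)$. It identifies $\Lambda$ with $\Z^d$, because the images of $v(1),\ldots,v(d)$ form a unitriangular matrix. We refer to these as binomial coordinates. The \emph{value} of a set $Y\subseteq I$ is
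\[
\val(Y)=\Big(|Y|,\ \sum_{x\in Y}v(x)\Big)\in\Z\times\Lambda .
\]

We start with the arithmetic restrictions on a bin, and deduce Theorem~\ref{thm:key} from Theorem~\ref{thm:part}.

\begin{lem}\label{lem:div}
1) For an integer $q$, the vector $\frac qm\sum_{x\in I}v(x)$ lies in $\Lambda$ if and only if $G\mid q$. In particular, $G$ divides the size of every balanced multiset.

2) If $m\equiv1\pmod{2^{d+1}}$, then the number of odd elements in a balanced multiset is divisible by $2^d$.
\end{lem}
\begin{proof}
1) The binomial coordinates of $\frac1m\sum_{x\in I}v(x)$ are
\[
\frac1m\binom mj=\frac1j\binom{m-1}{j-1},\qquad 2\le j\le d+1 .
\]
Each reduced denominator divides both $m$ and $j$, and hence $G$. Conversely, let $j=p^a>1$ be a prime power dividing $G$, so that $j\le d+1$ and $j\mid m$. For $0<i<j$, the integers $m-i$ and $i$ contain the same power of $p$. Thus $\binom{m-1}{j-1}$ is prime to $p$, and the denominator is exactly $j$.

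2) Expanding $(1-2)^x$ shows that $Q(x)=\sum_{j=1}^d(-2)^{j-1}\binom xj$ is congruent modulo $2^d$ to $1$ for odd $x\in I$ and to $0$ for even $x\in I$. If $Y$ is balanced, then
\[
m\sum_{x\in Y}Q(x)=|Y|\sum_{x\in I}Q(x)\equiv|Y|\,\frac{m-1}2\equiv0\pmod{2^d}.
\]
The claim follows because $m$ is odd.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
For a transmitted symbol $\tau$, let $Y_\tau$ contain $x$ once for each key value that maps $x$ to $\tau$. Decodability gives $|Y_\tau|\le2^k$. Eve's posterior is uniform on this multiset, so the encoder secures all polynomials of degree at most $d$ exactly when every $Y_\tau$ is balanced. Lemma~\ref{lem:div} gives $2^k\ge G$. Applied to a multiset $Y_\tau$ containing $1$, it also gives $2^k\ge2^d$ when $m\equiv1\pmod{2^{d+1}}$.

For the upper bound, put $s_0=\lceil Cd^22^d\rceil$ and apply Theorem~\ref{thm:part} with $s$ the least multiple of $G$ that is at least $s_0$. Only finitely many $s$ arise for a given $d$. If $G\ge s_0$, then $s=G$ divides $m$ and all bins have size $G$. Otherwise all bins have size less than $4s_0$. Take $2^k$ at least as large as every bin. The source sends the name of the bin of $X$, together with its position in that bin plus $K$ modulo $2^k$. The receiver recovers $X$. The second component is uniform and independent of $X$, so Eve's posterior is uniform on a balanced bin. This proves~\eqref{eq:main}.

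Finally, $L_d=e^{(1+o(1))d}$ by the prime number theorem. Hence $L_d\ge C_0d^22^d$ for large $d$, and~\eqref{eq:exact} follows.
\end{proof}

The rest of this section proves Theorem~\ref{thm:part}. Besides some classical inequalities, recalled where they occur, we use three published results. Write $e(y)=e^{2\pi iy}$, $r=2(d^2+d+1)$, $\kappa=d(d+1)/2$, and
\[
F_V(\alpha)=\frac1{|V|}\sum_{x\in V}e(\alpha\cdot v(x)),\qquad
\Phi(\theta)=\int_0^1e(\theta\cdot v(u))\,du .
\]
For rational $a$, let $S(a)$ be the average of $e(a\cdot v(x))$ over a period in $x$.

\emph{Vinogradov's mean value}~\cite[Theorem 1.2]{wooley}. As $m\to\infty$,
\begin{equation}\label{eq:vin}
m^\kappa\int_{[0,1)^d}|F_I|^r\ \longrightarrow\ \sum_{a\in(\mathbb Q/\Z)^d}|S(a)|^r\int_{\R^d}|\Phi|^r\ <\ \infty .
\end{equation}

\emph{The Steinitz lemma}~\cite{grinberg}. Vectors of norm at most $1$ in $\R^d$ with sum zero can be ordered so that every partial sum has norm at most $d$.

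\emph{Kahn's form of the Frankl--R\"odl--Pippenger theorem}~\cite{kahn}. For every $q\ge2$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Give nonnegative weights to the edges of a $q$-uniform hypergraph, with total weight at most $1$ on each vertex and at most $\delta$ on each pair of vertices. Then there is a matching whose size is at least $1-\varepsilon$ times the total weight.

Our first goal is to find small sets of a prescribed value without overusing any symbol. Lemma~\ref{lem:res} handles the congruence conditions, and Lemma~\ref{lem:real} handles the magnitudes. The implied constants in these two lemmas are absolute.

\begin{lem}\label{lem:res}
There is $t_1=O(d^22^d)$ such that, for every positive multiple $M$ of $\iota$, there is a random vector $\xi\in(\Z/M\Z)^{t_1}$ for which each $\xi_i$ is uniform and $\sum_iv(\xi_i)$ is uniform on $\Lambda/M\Z^d$.
\end{lem}
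\begin{proof}
We first show that, for every prime $p$, each $w\in\Lambda$ is a sum of at most $t_1$ vectors $v(x)$ with $x$ in the $p$-adic integers $\Z_p$.

Suppose $p>d^4$. By Weil's bound, the exponential sum modulo $p$ of a nonconstant polynomial of degree at most $d$ has modulus at most $(d-1)\sqrt p<p^{3/4}$. The proportion of $4d$-tuples modulo $p$ with any prescribed sum of their vectors $v(x)$ is therefore at least $p^{-d}(1-(p^d-1)p^{-d})>0$. So we can represent $w$ modulo $p$ with $5d$ variables, the first $d$ of which are $1,\ldots,d$. The Jacobian in these $d$ variables is invertible modulo $p$, and Hensel's lemma lifts the solution.

Suppose $p\le d^4$. Let $\mathcal R=\Z_p[T]/(T^{d+1})$ and $z=1+T$. The coefficients of $z^x-1$ are the binomial coordinates of $v(x)$. We must therefore write each $c\in T\mathcal R$ as a short sum of elements $z^x-1$. Put $a=2+\lfloor\log_pd\rfloor$ and $\eta=p^a\ln(1+T)\in p^2T\mathcal R$. For $u\in\Z_p$,
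\[
z^{p^au}=1+\eta\,\psi(u),\qquad\psi(u)=\sum_{j=1}^d\frac{\eta^{j-1}}{j!}u^j .
\]
The coefficients of $\psi$ with $j\ge2$ lie in $p\mathcal R$. Hence the polynomial map $(u_0,\ldots,u_d)\mapsto\sum_iz^i\psi(u_i)$ reduces modulo $p$ to a linear isomorphism, and by Hensel's lemma it maps $\Z_p^{d+1}$ onto $\mathcal R$. It follows that
\begin{equation}\label{eq:coset}
\sum_{i=0}^d\big(z^{i+p^au_i}-1\big)\quad\text{takes every value in}\quad c_0+\eta\mathcal R,\qquad c_0=\sum_{i=0}^d(z^i-1).
\end{equation}
The coefficient of $T^j$ in $\ln(1+T)/T$ is $\pm1/(j+1)$, which has $p$-adic valuation at least $-j/(p-1)$. By induction on $j$, the coefficients of the reciprocal series obey the same bound. Thus $\eta\mathcal R\supseteq p^{a+b}T\mathcal R$ for $b=\lfloor d/(p-1)\rfloor$.

The elements $z^i-1$, $1\le i\le d$, form a basis of $T\mathcal R$. Using fewer than $p^{a+b}$ copies of each, we match $c-c_0$ modulo $p^{a+b}T\mathcal R$, and~\eqref{eq:coset} supplies the remainder. The number of terms is at most $d+1+d^2p^{2+d/(p-1)}$. This is $O(d^22^d)$ for $p=2$ and $O(d^{10}3^{d/2})$ for $3\le p\le d^4$, which proves the claim.

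Since $v(0)=0$, we can use exactly $t_1$ terms. By the Chinese remainder theorem, every element of $\Lambda/M\Z^d$ is then a sum of $t_1$ vectors $v(x)$ with $x\in\Z/M\Z$. Choose an element uniformly, take a fixed representation of it, and add the same independent uniform residue $h$ to all $t_1$ entries. Each entry becomes uniform. Also $v(x+h)=v(h)+B_hv(x)$ for a unipotent integer matrix $B_h$ with $B_h\Lambda=\Lambda$. So the sum remains uniform for every $h$.
\end{proof}

Let $P=(P_1,\ldots,P_d)$ consist of the orthonormal Legendre polynomials on $[0,1]$ of degrees $1,\ldots,d$. They satisfy $|P_j|\le\sqrt{2j+1}$, so the Euclidean norm $|P(u)|$ is at most $d+1$. Let $h_q$ denote the density of $P(u_1)+\cdots+P(u_q)$ for independent uniform $u_i\in[0,1]$, and put $\gamma_q=(2\pi q)^{-d/2}$.

\begin{lem}\label{lem:real}
There is an absolute constant $C_1$ such that, for $q\ge d^{C_1}$, the densities $h_q$ and $h_{q-1}$ are continuous, $h_q(y)\ge\gamma_q/2$ for $|y|\le4d^2$, and $h_{q-1}\le3\gamma_q/2$ everywhere.
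\end{lem}
\begin{proof}
For $\theta\ne0$, put $Q=\theta\cdot P$, $\varphi(\theta)=\int_0^1e^{iQ(u)}du$ and $\rho=\max_{[0,1]}|Q'|$. Since $Q$ has mean zero and $L^2$ norm $|\theta|$, we have $\rho\ge|\theta|$.

Markov's inequality gives $|Q''|\le2d^2\rho$. Hence $|Q'|\ge\rho/2$ on an interval of length $1/(4d^2)$. Cut it into equal pieces of length $\lambda$, where $\min\{1/2,\rho/(4d^2)\}\le\rho\lambda\le1$. On each piece, the squared modulus of the average of $e^{iQ}$ is the average of $\cos(Q(u)-Q(u'))$. This is at most $1-c(\rho\lambda)^2$ for an absolute $c>0$. Therefore, for an absolute $c'>0$,
\begin{equation}\label{eq:gap}
|\varphi(\theta)|\le1-c'd^{-6}\min\{1,|\theta|^2\}.
\end{equation}

Next let $|\theta|\ge1$. The Remez inequality says that $\rho\le(4/|E|)^d\sup_E|Q'|$ for every $E\subseteq[0,1]$ of positive measure. So the set where $|Q'|\le\sqrt\rho$ has measure at most $4\rho^{-1/(2d)}$. Its complement consists of $O(d)$ intervals on which $Q'$ is monotone. By van der Corput's first derivative test, each contributes $O(\rho^{-1/2})$ to $\varphi$. Thus $|\varphi(\theta)|=O(d|\theta|^{-1/(2d)})$, and $\int|\varphi|^{4d^2}\le e^{O(d^3)}$. Together with~\eqref{eq:gap}, this gives, for $q\ge8d^2$,
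\[
\int_{|\theta|>q^{-2/5}}|\varphi|^q\le\exp\big(O(d^3)-c'd^{-6}q^{1/5}/2\big).
\]

For $|\theta|\le q^{-2/5}$ we have $\varphi(\theta)=1-|\theta|^2/2+O(d|\theta|^3)$, and so $\varphi^q=e^{-q|\theta|^2/2}(1+O(dq^{-1/5}))$ when $q\ge d^{C_1}$ with $C_1$ large. The Gaussian $e^{-q|\theta|^2/2}$ has at most a fraction $dq^{-1/5}$ of its mass outside this ball. For large $C_1$, Fourier inversion now gives a continuous density with
\[
\big|h_q(y)-\gamma_qe^{-|y|^2/(2q)}\big|\le\gamma_q/10\quad\text{for all }y.
\]
Applying this to $q$ and $q-1$, and enlarging $C_1$, proves the lemma.
\end{proof}

Fix
\[
t=\max\{2t_1+r+2,\ \lceil d^{C_1}\rceil\}=O(d^22^d).
\]
From now on $m\to\infty$, and implied constants may depend on all parameters that do not vary with $m$. Let $\dev:\R\times\R^d\to\R^d$ be the linear map with $\dev(1,v(x))=P(x/m)$ for all $x$. Thus $\dev\val(Y)=\sum_{x\in Y}P(x/m)$. Since $P$ has integral zero, $\dev\val(I)=O(1)$. Call $V\subseteq I$ \emph{regular} if
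\[
|V|\ge m/\log^4m\qquad\text{and}\qquad\sup_\alpha|F_V(\alpha)-F_I(\alpha)|\le m^{-1/3}.
\]

The constant $5$ in the next lemma does not depend on $d$. This is what allows bins of size $O(t)$.

\begin{lem}\label{lem:count}
Fix $q\ge t$ and let $m$ be large. For every regular $V$ and every $w\in\Lambda$ with $|\dev(q,w)|\le4d^2$, there is a random set $Y\subseteq V$ of value $(q,w)$ such that
\[
\Pr(x\in Y)\le\frac{5q}{|V|},\qquad\Pr(x,x'\in Y)\le m^{-3/2}\qquad\text{for all }x\ne x' .
\]
In particular, some subset of $V$ with this value avoids any given set of fewer than $|V|/(5q)$ symbols.
\end{lem}
\begin{proof}
Let $\varepsilon>0$ be small in terms of $d$ and $q$. For an integer $H$, put $M=\iota H!$. The major arcs consist of the points
\[
\alpha=a+(\theta_1/m,\ldots,\theta_d/m^d),\qquad a\in(M^{-1}\Z/\Z)^d,\quad\theta\in[-H,H]^d .
\]
They are disjoint for large $m$. On them, Riemann sums give, for every residue $b$,
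\begin{equation}\label{eq:arc}
\frac Mm\sum_{x\in I,\ x\equiv b\ (\mathrm{mod}\ M)}e(\alpha\cdot v(x))=e(a\cdot v(b))\Phi(\theta)+o(1),
\end{equation}
and hence $F_I(\alpha)=S(a)\Phi(\theta)+o(1)$. Subtracting their contribution from~\eqref{eq:vin}, we can fix $H$ so large that
\begin{equation}\label{eq:minor}
m^\kappa\int_{\text{off the major arcs}}|F_I|^r\le\varepsilon+o(1),\qquad\int_{\R^d\setminus[-H,H]^d}|\Phi|^r\le\varepsilon .
\end{equation}

Let $\xi\in(\Z/M\Z)^q$ consist of two independent blocks distributed as in Lemma~\ref{lem:res}, followed by independent uniform residues. For $\mathbf x\in I^q$, put $\Omega(\mathbf x)=M^q\Pr(\xi\equiv\mathbf x)$. For a set $J$ of at most two coordinates with prescribed entries $\mathbf x_J$, define
\[
N_V(\mathbf x_J)=\frac1{|V|^{q-|J|}}\sum_{x_i\in V\ (i\notin J)}\Omega(\mathbf x)\,\mathbf 1\Big[\sum_{i=1}^qv(x_i)=w\Big].
\]
Put $w'=w-\sum_{i\in J}v(x_i)$. By orthogonality, $N_V(\mathbf x_J)=\int e(-\alpha\cdot w')\Psi_V(\alpha)\,d\alpha$, where $\Psi_V(\alpha)$ is the average of $\Omega(\mathbf x)e(\alpha\cdot\sum_{i\notin J}v(x_i))$ over the free entries. All estimates below are uniform in $V$, $w$ and $\mathbf x_J$.

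\emph{Replacing $V$ by $I$.} Expand $\Omega$ in additive characters modulo $M$. Then $\Psi_V$ is a bounded linear combination of products of $q-|J|\ge r+1$ translates of $F_V$. Since $r$ is even, $|V|^r\int|F_V|^r$ counts the solutions in $V$ of a system of equations. Thus
\[
\int|F_V|^r\le(m/|V|)^r\int|F_I|^r=O(m^{-\kappa}\log^{4r}m).
\]
Replace $F_V$ by $F_I$ one factor at a time. At each step, bound the difference by $m^{-1/3}$, apply H\"older's inequality to $r$ other factors, and bound the rest by $1$. This gives $N_V(\mathbf x_J)=N_I(\mathbf x_J)+o(m^{-\kappa})$.

\emph{Evaluating $N_I$.} At least $r$ free coordinates lie outside the two blocks. So $|\Psi_I|$ is at most $|F_I|^r$ times the average of $\Omega$ over the free entries. In particular $N_I(\mathbf x_J)=O(m^{-\kappa})$.

Now let $|J|\le1$. Every $\xi_i$ is uniform, so that average of $\Omega$ is $1+o(1)$. By~\eqref{eq:minor}, the points off the major arcs contribute at most $(\varepsilon+o(1))m^{-\kappa}$. On the arc at $a$, by~\eqref{eq:arc}, the integrand is
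\[
\E\Big[e\Big(a\cdot\Big(\sum_iv(\xi_i)-w\Big)\Big)\ \Big|\ \xi_J\equiv\mathbf x_J\Big]\ \Phi(\theta)^{q-|J|}\ e\Big(-\sum_j\theta_jw'_j/m^j\Big)+o(1).
\]
The expectation equals $1$ for the $\iota$ points $a$ with $a\cdot\Lambda\subseteq\Z$. It vanishes for all other $a$. Indeed, one of the two blocks is disjoint from $J$, and its sum is uniform on $\Lambda/M\Z^d$ and independent of all other coordinates.

Extend the integral over $\theta$ to $\R^d$ using~\eqref{eq:minor}. Fourier inversion and the affine change of variables from $v(u)$ to $P(u)$ yield
\[
\Big|m^\kappa N_V(\mathbf x_J)-c_d\,h_{q-|J|}\big(\dev(q-|J|,w')\big)\Big|\le(\iota+1)\varepsilon+o(1),
\]
where $c_d>0$ depends only on $d$. For small $\varepsilon$, Lemma~\ref{lem:real} shows that $N_V(\emptyset)\ge c_d\gamma_qm^{-\kappa}/3$, and that $N_V(\mathbf x_J)\le4N_V(\emptyset)$ when $|J|=1$.

\emph{Choosing $Y$.} Pick a solution $\mathbf x\in V^q$ of $\sum_iv(x_i)=w$ with probability proportional to $\Omega(\mathbf x)$. Its entries in $J$ take prescribed values with probability $N_V(\mathbf x_J)/(|V|^{|J|}N_V(\emptyset))$. This is at most $4/|V|$ for one entry and $O(|V|^{-2})$ for two. So the entries are distinct with probability $1-o(1)$. Condition on this event and let $Y$ be the set of entries. The last assertion of the lemma follows from a union bound.
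\end{proof}

We prove Theorem~\ref{thm:part} for every fixed $s\ge30t$. Assume $G\mid s$, and put $\beta=\frac sm\val(I)$. By Lemma~\ref{lem:div}, $\beta\in\Z\times\Lambda$, and $\dev\beta=o(1)$. From here on, a \emph{bin} is a subset of $I$ of value $\beta$. Call $(q,w)\in\Z\times\Lambda$ \emph{admissible} if $t\le q<2s$ and $|\dev(q,w)|\le4d^2$. For large $m$, Lemma~\ref{lem:count} applies to all admissible values.

The next lemma provides the set that absorbs the last uncovered symbols.

\begin{lem}\label{lem:absorb}
Let $m$ be large, let $V$ be regular with $|V|\ge m/3$, and let $Z\subseteq I\setminus V$ have size at most $2m/\log^2m$. There is $A\subseteq V$ of size $O(m/\log m)$ such that $A\cup W$ can be partitioned into bins for every balanced $W\subseteq Z$ with $s\mid|W|$, including $W=\emptyset$.
\end{lem}
\begin{proof}
Identify $w\in\Lambda$ with $(0,w)$, and call $w$ \emph{short} if $|\dev w|\le3(d+1)$.

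\emph{Binary expansions.} Let $b_1,\ldots,b_d$ be the basis of $\Lambda$ given by the binomial coordinates. By triangularity, the first $j-1$ entries of $\dev b_j$ vanish, and its $j$th entry $\lambda_j$ is a nonzero constant times $m^{-j}$. Subtracting integer multiples of $b_{j+1},\ldots,b_d$ in turn, we can make its $l$th entry at most $|\lambda_l|$ in absolute value for every $l>j$. The new basis satisfies $\dev b_j=\lambda_j(\mathbf e_j+O(1/m))$, where $\mathbf e_j$ is the $j$th unit vector. Hence
\begin{equation}\label{eq:orth}
\Big|\dev\sum_jc_jb_j\Big|^2=(1+o(1))\sum_jc_j^2\lambda_j^2
\end{equation}
uniformly in the $c_j$. Also, every point of $\R^d$ is within $O(1/m)$ of $\dev\Lambda$. We can therefore fix $u\in\{t\}\times\Lambda$ with $|\dev u|\le1$.

For $x\in I$, write $-v(x)=\sum_jc_jb_j$. Since $|\dev v(x)|=|P(x/m)-P(0)|\le2(d+1)$, we have $c_j=O(m^j)$. Expanding each $|c_j|$ in binary gives
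\begin{equation}\label{eq:binary}
-v(x)=w_1+\cdots+w_N,\qquad N=O(\log m),
\end{equation}
where each term has the form $\pm2^ab_j$ and no pair $(j,a)$ repeats. The $j$th coefficient of a subsum is at most $|c_j|$ in absolute value. By~\eqref{eq:orth}, every subsum is short.

\emph{Patterns.} Use Lemma~\ref{lem:count} repeatedly to choose $\lfloor|Z|/s\rfloor$ disjoint bins in $V$, and let $Z'$ be their union. We work in the free abelian group with one generator $x$ for each $x\in Z\cup Z'$ and one generator $[y]$ for each admissible value $y$. The generator $x$ has value $(1,v(x))$, and $[y]$ has value $y$. A subset of $Z\cup Z'$ is identified with the sum of its generators. A \emph{pattern} is a sum of generators whose values add up to $\beta$. For $x\in Z\cup Z'$ we have the pattern
\[
E_x=x+[u-v(x)]+[\beta-u-(1,0)].
\]
A \emph{switch} is a pair $\sigma=(w,w')$ such that $w$, $w'$ and $w+w'$ are short. It has two patterns,
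\begin{align*}
\sigma^+&=[u+w]+[u+w']+[\beta-2u-w-w'],\\
\sigma^-&=[u+w+w']+[u]+[\beta-2u-w-w'].
\end{align*}
All the bracketed values are admissible: their sizes lie between $t$ and $s$, and their images under $\dev$ have norm at most $3d+5+o(1)$. Writing $\langle w\rangle=[u+w]-[u]$, we have $\langle0\rangle=0$ and
\begin{equation}\label{eq:switch}
\sigma^+-\sigma^-=\langle w\rangle+\langle w'\rangle-\langle w+w'\rangle .
\end{equation}

Form a multiset $\mathcal S$ of switches of two kinds.\\
(i) For each $x\in Z\cup Z'$ with expansion~\eqref{eq:binary}, include $(w_1+\cdots+w_{i-1},w_i)$ for $2\le i\le N$, and $(w_i,-w_i)$ for $1\le i\le N$.\\
(ii) For each $b_j$ that occurs in these expansions, let $a_j$ be the largest exponent that occurs with it. Include $2|Z|$ copies of $(2^ab_j,2^ab_j)$ for each $0\le a<a_j$.

The formal sum
\[
\mathcal A=\sum_{x\in Z'}E_x+\sum_{\sigma\in\mathcal S}(\sigma^++\sigma^-)
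\]
has $O(|Z|\log m)=O(m/\log m)$ terms. For each occurrence of a generator $[y]$ in $\mathcal A$, choose a subset of $V\setminus Z'$ of value $y$, disjoint from all earlier choices. Lemma~\ref{lem:count} permits this, since only $o(m)$ symbols must be avoided. Let $A$ be the union of these sets and $Z'$. If $\mathcal A+W$ is a sum of patterns, then grouping the chosen sets and the individual symbols by those patterns partitions $A\cup W$ into bins.

\emph{Absorbing $W$.} Let $W'$ be the union of $|W|/s$ of the bins that make up $Z'$. Then $\val(W')=\val(W)$, and
\[
\sum_{x\in W}E_x-\sum_{x\in W'}E_x=W-W'+\Xi,\qquad
\Xi=\sum_{x\in W}\langle-v(x)\rangle-\sum_{x\in W'}\langle-v(x)\rangle .
\]
By adding or subtracting~\eqref{eq:switch} at most once for each switch of kind (i), we turn $\Xi$ into $\sum_{j,a}n_{j,a}\langle2^ab_j\rangle$. Here $|n_{j,a}|\le2|Z|$. Since $W$ and $W'$ have the same value, $\sum_an_{j,a}2^a=0$ for each $j$. The carries
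\[
c_{j,a}=2^{-a-1}\sum_{i\le a}n_{j,i}2^i
\]
are therefore integers, with $|c_{j,a}|\le2|Z|$ and $c_{j,a_j}=0$. Comparing coefficients gives
\[
\sum_an_{j,a}\langle2^ab_j\rangle=\sum_{a<a_j}c_{j,a}\big(2\langle2^ab_j\rangle-\langle2^{a+1}b_j\rangle\big),
\]
and there are enough switches of kind (ii) to supply the right side. So $\Xi=\sum_{\sigma\in\mathcal S}\epsilon_\sigma(\sigma^+-\sigma^-)$ with every $\epsilon_\sigma\in\{-1,0,1\}$. Consequently
\[
\mathcal A+W=W'+\sum_{x\in W\cup(Z'\setminus W')}E_x+\sum_{\sigma\in\mathcal S}\big((1-\epsilon_\sigma)\sigma^++(1+\epsilon_\sigma)\sigma^-\big).
\]
All coefficients are nonnegative and $W'$ is a union of bins, so this is a sum of patterns.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:part}]
Necessity is Lemma~\ref{lem:div}. For sufficiency we carry out Algorithm~\ref{alg}.

\emph{The layers.} Let $\ell=\lceil3\log\log m\rceil$. Independently for each $x\in I$, put $x$ in $V_i$ with probability $2^{-i-1}$ for $1\le i\le\ell$, in $Z$ with probability $1/\log^2m$, and in $V_0$ otherwise. Let $V$ be one of these sets and $p_V$ its probability. With probability $1-o(1)$, for all these sets and all $\alpha$,
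\[
\sum_{x\in I}(\mathbf 1_V(x)-p_V)e(\alpha\cdot v(x))=O(m^{0.6}),\qquad
\sum_{x\in I}(\mathbf 1_V(x)-p_V)P(x/m)=O(m^{0.6}).
\]
This follows from Hoeffding's inequality and a union bound over a grid of mesh $m^{-d-2}$, since the first sum is $O(m^{d+1})$-Lipschitz in $\alpha$. Fix such an outcome. Then all the sets are regular and satisfy $\dev\val(V)=O(m^{0.6})$. Moreover $|V_i|=(1+o(1))2^{-i-1}m$ uniformly for $0\le i\le\ell$, and $|Z|=(1+o(1))m/\log^2m$.

Take $A\subseteq V_0$ from Lemma~\ref{lem:absorb}. The case $W=\emptyset$ shows that $A$ is a disjoint union of bins. The number $s'=s+(m\bmod s)$ is divisible by $G$, so $\frac{s'}m\val(I)$ is admissible. Choose $Y_0\subseteq V_0\setminus A$ with this value, and put $R_0=V_0\setminus(A\cup Y_0)$.

\emph{Passing from one layer to the next.} We construct sets $R_i$ with
\begin{equation}\label{eq:inv}
|V_i|/2\le|R_i|\le2|V_i|
\end{equation}
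such that $I$ is the disjoint union of $R_i$, $V_{i+1},\ldots,V_\ell$, $Z$, $A$, $Y_0$ and some completed bins. This holds for $i=0$. Suppose it holds for $i$. The union of $A$, $Y_0$ and the completed bins is balanced, so $\dev\val(R_i)=O(\ell m^{0.6})$. Thus the mean of $P(x/m)$ over $R_i$ is $o(1)$.

Subtract this mean from the vectors $P(x/m)$, $x\in R_i$. The resulting vectors have norm at most $d+2$. Order them by the Steinitz lemma, and cut the ordering into consecutive groups of size $s-t$, leaving fewer than $s$ symbols over. Each group $\Gamma$ has
\[
|\dev(\beta-\val(\Gamma))|\le2d(d+2)+o(1)<4d^2 .
\]
So $\beta-\val(\Gamma)$ is an admissible value of size $t$.

Let $i<\ell$, and let $Y_\Gamma\subseteq V_{i+1}$ be the random set of this value from Lemma~\ref{lem:count}. Form a hypergraph whose vertices are the groups and the symbols of $V_{i+1}$. Give the edge $\{\Gamma\}\cup Y$ the weight $\Pr(Y_\Gamma=Y)$. Each group has weight $1$. Each symbol has weight at most
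\[
\frac{2|V_i|}{s-t}\cdot\frac{5t}{|V_{i+1}|}\le\frac{20}{29}+o(1)<1 .
\]
Each pair of vertices has weight at most $\max\{5t/|V_{i+1}|,\ m^{-1/2}\}=o(1)$, uniformly in $i$. Kahn's theorem gives a matching that covers at least nine tenths of the groups. Each of its edges completes a bin.

Let $R_{i+1}$ consist of the symbols of $R_i\cup V_{i+1}$ that are still uncovered. Then
\[
|V_{i+1}|-\frac{|R_i|}{29}\le|R_{i+1}|\le|V_{i+1}|+\frac{|R_i|}{10}+s .
\]
Since $|R_i|\le(4+o(1))|V_{i+1}|$, this gives~\eqref{eq:inv} for $i+1$.

\emph{The last symbols.} Move fewer than $s$ symbols from $Z$ to $R_\ell$ to make its size divisible by $s-t$. The mean of $P(x/m)$ over the enlarged set is still $o(1)$, so we can group all of it as above. There are $O(m/\log^3m)=o(|Z|)$ groups. By the last assertion of Lemma~\ref{lem:count}, we can complete them one at a time with unused symbols of $Z$.

Let $W$ be the part of $Z$ that remains. Its complement in $I$ is a disjoint union of $Y_0$ and bins. Hence $W$ is balanced and $s$ divides $|W|$. Lemma~\ref{lem:absorb} partitions $A\cup W$ into bins, which completes the partition of $I$.
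\end{proof}

\section{Proofs for Multiple Sources}\label{sec:multi}
We follow the separation argument of~\cite[Theorem 2]{tsai}. The pairs $(X_i,\tau_i)$ are independent, so the readings remain independent given $\tau$.

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
\textbf{Sufficient:} Let source $i$ use an encoder attaining $k(m_i,d)$ and ignore any extra key bits. The receiver recovers all readings. For exponents $j_i\le d$,
\[
\E\Big[\prod_iX_i^{j_i}\ \Big|\ \tau\Big]=\prod_i\E[X_i^{j_i}\mid\tau_i]=\prod_i\E[X_i^{j_i}].
\]
By linearity, $f$ is secured. If $f$ has degree at most $d/2$ in each variable, then $f^2$ is secured too, and so $\var(f\mid\tau)=\var(f)$.

\textbf{Necessary:} For a nonempty multiset $Y$ of elements of $I=\{0,\ldots,m-1\}$, put
\[
Q_Y(z)=\frac1{|Y|}\sum_{x\in Y}(z+x)^d-\frac1m\sum_{x\in I}(z+x)^d .
\]
This polynomial vanishes identically exactly when $Y$ is balanced. Let $\mathcal E(m,d)$ consist of the numbers $-(x+x')/2$ with $x,x'\in I$, and the real roots of $Q_Y$ for all unbalanced $Y$ of size at most $2^{k(m,d)}$. This set is finite.

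Suppose that $f=\sum_iX_i^d$ is computed and secured, but $k_i<k(m_i,d)$ for some $i$. Since $y_i/\delta_i\notin\mathcal E(m_i,d)$, the value $X_i^d$ determines $X_i$. Fixing the readings and keys of the other sources then shows that $g_i(\cdot,K_i)$ is injective for each key value. So Eve's posterior for $U_i$ is uniform on a multiset $Y_{\tau_i}$ of size at most $2^{k_i}$.

The random variables $\E[X_j^d\mid\tau_j]-\E[X_j^d]$, $1\le j\le n$, are independent, have mean zero, and add up to zero. Each therefore vanishes. This says that $Q_{Y_{\tau_i}}(y_i/\delta_i)=0$ for every $\tau_i$, so every $Y_{\tau_i}$ is balanced. Hence $g_i$ secures all polynomials of degree at most $d$, contradicting $k_i<k(m_i,d)$.
\end{proof}

\section{Conclusions}
For uniform readings on regularly spaced alphabets, deterministic encoders can perfectly secure all polynomials of a given degree with a key of bounded length. For large degree and large alphabets, the worst case is exactly $\lceil\log\lcm(1,\ldots,d+1)\rceil$ bits. We have not computed the thresholds on $d$ and $m$, and the exact worst case for small degrees remains open. At $d=2$, for instance, we do not know whether three bits suffice for all large $m$.

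The lower bounds rely on the encoder being deterministic, as it is in~\cite{tsai}. By Carath\'eodory's argument, the uniform law is a mixture of laws with the same first $d$ moments and at most $d+1$ atoms each. A sensor with unrestricted private randomness could therefore use $\lceil\log(d+1)\rceil$ shared bits.

\end{document}
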